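# Sharp transient bounds for the Cayley 1-norm stability constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** A real $n\times n$ Jacobian is stable if its Cayley transform has 1-norm at most $1-\delta<1$. This condition serves as a constraint in optimal power flow. We ask how much the linearized system can amplify a disturbance while the constraint holds. The worst amplification in the 1-norm is determined, up to absolute constants, for every dimension, margin and time horizon. Over all times it has order $\min\{n,1/\delta\}^{1/2}$. The Kreiss matrix theorem gives only $O(n)$, and order $n$ does occur in other norms. The same method bounds every A-stable rational scheme with constant step by $O(n^{1/4})$ on real column diagonally dominant matrices with nonpositive diagonal. Here the norm is again the 1-norm, and the constant depends only on the scheme. The exponent $1/4$ is sharp for the Crank–Nicolson scheme.

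**Keywords** Stability constraint · Cayley transform · Transient growth · Effective resistance · A-stability

## 1 Introduction

This paper concerns the linear systems

$$
\dot x=Ax,\qquad 1-\|C(A)\|_1\ge\delta,\qquad C(A)=(A-\sigma I)^{-1}(A+\sigma I), \tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$; $\sigma>0$ is not an eigenvalue of $A$; $0<\delta<1$ is a margin; and $\|\cdot\|_1$ is the largest absolute column sum. We call the inequality in (1.1) the *Cayley constraint*.

Tong, Qi, Wu and Wu [17], building on [8], impose this constraint on the Jacobian of a power system within an optimal power flow problem. It places the eigenvalues in the open left half-plane, and it can be smoothed for use in an SQP method. Eigenvalues, however, do not tell us how large a disturbance becomes before it decays. We therefore ask for the size of

$$
\Gamma(n,\delta,T)=\sup\{\|e^{tA}\|_1:\ A\text{ satisfies (1.1)},\ 0\le\sigma t\le T\}.
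$$

In the Euclidean norm the answer is $1$, by von Neumann's inequality. Eisner and Zwart [5] showed that the correspondence between contraction semigroups and contractive Cayley transforms fails in other $p$-norms, already in dimension two. The best earlier estimate in terms of $n$ that we know is $\Gamma=O(n)$, which follows from the Kreiss matrix theorem [4]; see also [13]. Li and Zhou [10] recently compared Euclidean transient peaks with quadratic Lyapunov bounds, but did not treat the constraint (1.1).

The reverse question belongs to numerical analysis. There one assumes $\|e^{tA}\|\le1$ and estimates the powers of $C(A)$, or of another A-stable rational function of $A$. The $k$-th power is $O(\sqrt k)$ by Brenner and Thomée [2], and resolvent methods give $O(n)$ uniformly in $k$ [11, 15]. Closely related is the semigroup $e^{tA^{-1}}$, for which Gomilko, Zwart and Tomilov [6] found counterexamples to boundedness in $\ell^p$, $p\ne2$. The upper bounds just quoted hold in every norm and do not use the structure of the 1-norm.

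We obtain two sharp results. First,

$$
\Gamma(n,\delta,T)\asymp 1+\min\Big\{n^{1/2},\ \delta^{-1/2},\ \big(n(1+T)\big)^{1/4},\ (T/\delta)^{1/4}\Big\}. \tag{1.2}
$$

Second, for real matrices in the 1-norm, the bound $O(n)$ in the reverse question improves to $O(n^{1/4})$, and this order is attained by the powers of $C(A)$. Throughout, $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The lower bounds use Jordan blocks, which are standard test matrices here (compare [6]). The main work lies in the upper bounds.

Section 2 rewrites the problem in terms of a scalar function. Section 3 bounds the set of frequencies at which a substochastic matrix has a large resolvent. Section 4 turns this into a bound for matrix functions, and Section 5 proves the two main theorems. Examples and conclusions follow in Sections 6 and 7.

## 2 The Cayley constraint in dynamic systems

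### 2.1 Functional form of the solution

By rescaling time we may take $\sigma=1$, and we do so in all proofs. Put $V=C(A)$. Then

$$
A=-(I+V)(I-V)^{-1},\qquad e^{tA}=\theta_t(V),\qquad \theta_t(z)=\exp\Big(-t\,\frac{1+z}{1-z}\Big). \tag{2.1}
$$

Conversely, every real $V$ with $\|V\|_1\le1-\delta$ defines through (2.1) a matrix $A$ satisfying (1.1).

For $z=(1-\epsilon)e^{i\xi}$ with $0<\epsilon\le1$ and $|\xi|\le\pi$, we have

$$
|\theta_t(z)|=\exp\Big(-t\,\frac{1-|z|^2}{|1-z|^2}\Big),\qquad \max\Big\{\epsilon,\frac{|\xi|}{\pi}\Big\}\le|1-z|\le\epsilon+|\xi|. \tag{2.2}
$$

The lower bound by $|\xi|/\pi$ follows from $2|\xi|/\pi\le|1-e^{i\xi}|\le|1-z|+\epsilon\le2|1-z|$.

### 2.2 Coefficient estimates

Write $\theta_t(z)=\sum_{k\ge0}a_kz^k$. The asymptotics of $a_k$ for fixed $t$ are classical [12]. We need estimates that are uniform in $t$. We use van der Corput's lemma [16, Chap. VIII]: if $\psi$ is real and smooth with $|\psi''|\ge\lambda>0$ on an interval, then the integral of $e^{i\psi}$ over that interval has modulus at most $8\lambda^{-1/2}$.

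**Lemma 2.1** *Let $t>0$ and $0<\delta<1$, and let $N\ge1$ be an integer.*

(i) $\sum_{k\ge N}|a_k|^2\le8\sqrt{t/N}$.

(ii) *If $t\le2^{-16}N$, then $\sum_{k<N}|a_k|\gtrsim(tN)^{1/4}$.*

(iii) *The sum $\sum_k|a_k|(1-\delta)^k$ is at most $\delta^{-1/2}e^{-\delta t/4}$, and it is also $\lesssim1+(t/\delta)^{1/4}$.*

*Proof* (i) Let $r=1-1/N$. Since $|\theta_t|=1$ almost everywhere on the unit circle, Parseval's identity and (2.2) give

$$
\sum_k|a_k|^2(1-r^{2k})=\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-|\theta_t(re^{i\xi})|^2\big)d\xi
\le\frac1{2\pi}\int_{\mathbb R}\min\Big\{1,\frac{4\pi^2t}{N\xi^2}\Big\}d\xi=4\sqrt{t/N}.
$$

For $k\ge N$ we have $1-r^{2k}\ge1/2$, which proves (i).

(ii) Put $\omega=64\pi\sqrt{t/N}\le\pi/4$ and

$$
b_k=\frac1{2\pi}\int_\omega^{2\omega}\theta_t(e^{i\xi})e^{-ik\xi}\,d\xi .
$$

Here $\theta_t(e^{i\xi})=e^{-it\cot(\xi/2)}$, and the second derivative of $t\cot(\xi/2)$ is at least $t/(3\omega^3)$ on $[\omega,2\omega]$. Hence $|b_k|\lesssim\omega^{3/2}t^{-1/2}$. By Parseval's identity,

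$$
\sum_{k\ge0}a_k\bar b_k=\sum_{k\in\mathbb Z}|b_k|^2=\frac{\omega}{2\pi}.
$$

By (i) and the Cauchy–Schwarz inequality, the terms with $k\ge N$ contribute at most $\omega/(4\pi)$ in modulus to the first sum. Therefore $\omega\lesssim\omega^{3/2}t^{-1/2}\sum_{k<N}|a_k|$, which is (ii).

(iii) Let $\rho=1-\delta$. By the Cauchy–Schwarz inequality and (2.2),

$$
\sum_k|a_k|\rho^k\le\delta^{-1/2}\max_{|z|=\sqrt\rho}|\theta_t(z)|\le\delta^{-1/2}e^{-\delta t/4}.
$$

By (i), $\sum_{N\le k<2N}|a_k|\rho^k\le\sqrt8\,(tN)^{1/4}e^{-\delta N}$. Summing over $N=1,2,4,\dots$ and adding $|a_0|\le1$ gives the second bound. □

Let $S$ be the nilpotent Jordan block of order $n$. Then $\|\theta_t(\rho S)\|_1=\sum_{k<n}|a_k|\rho^k$. Since $(1-1/N)^{N-1}\ge1/e$, Lemma 2.1(ii) yields

$$
\|\theta_t(\rho S)\|_1\gtrsim(tN)^{1/4}\qquad\text{if }\ \rho=1-1/N,\quad N\le n,\quad 0<t\le2^{-16}N. \tag{2.3}
$$

## 3 Resolvents of substochastic matrices

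Let $w\in\mathbb R^n$ have positive entries. Give $\mathbb C^n$ the inner product $\langle u,v\rangle=\sum_lw_lu_l\bar v_l$ and the corresponding norm $\|\cdot\|_w$. In this section $M$ is an $n\times n$ matrix satisfying the following assumptions.

(A1) $M$ is entrywise nonnegative, its row sums are at most $1$, and $w^TM\le w^T$.

(A2) $\|M\|_w<1$.

Adjoints are taken with respect to this inner product. Put

$$
L=I-M,\qquad H=\tfrac12(L+L^*),\qquad \mathcal E(u)=\langle Hu,u\rangle,\qquad R_\xi=(I-e^{i\xi}M)^{-1}.
$$

By (A2), the form $\mathcal E$ is positive definite.

### 3.1 A sector condition on a large subspace

Dmitriev and Dynkin [3] showed that the order of a stochastic matrix restricts the angle at which its eigenvalues can approach $1$. We need a version of this principle that counts dimensions. The use of a cycle decomposition together with a trace bound follows Cohen et al. [1]. We add a random choice of vertices at which the cycles are cut.

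**Proposition 3.1** *For every $p>0$ there is a subspace $Z\subset\mathbb C^n$ of codimension at most $3pn$ such that*

$$
|\langle Lu,v\rangle|\le\frac{\sqrt2}{p}\sqrt{\mathcal E(u)\mathcal E(v)}\qquad(u\in\mathbb C^n,\ v\in Z). \tag{3.1}
$$

*Proof* For $p\ge1$ take $Z=\{0\}$. Let $p<1$.

First, we write $L$ in terms of cycles. Add a vertex $0$, and extend every vector by $u_0=0$. Put $c_{00}=0$ and, for $l,m\ge1$,

$$
c_{lm}=w_lM_{lm},\qquad c_{l0}=w_l-\sum_{m\ge1}c_{lm},\qquad c_{0m}=w_m-\sum_{l\ge1}c_{lm}.
$$

These numbers are nonnegative by (A1), and inflow equals outflow at every vertex. Consequently

$$
\langle Lu,v\rangle=\sum_{l,m\ge0}c_{lm}(u_l-u_m)\bar v_l,\qquad \mathcal E(u)=\frac12\sum_{l,m\ge0}c_{lm}|u_l-u_m|^2. \tag{3.2}
$$

The circulation $c$ is a finite sum of simple directed cycles $\gamma$ with weights $c_\gamma>0$, where loops are allowed.

Choose an $\mathcal E$-orthonormal basis $\phi^1,\dots,\phi^n$ and put

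$$
d(l,m)=\sum_{k=1}^n|\phi^k_l-\phi^k_m|^2=\max_{\mathcal E(v)=1}|v_l-v_m|^2 .
$$

This is the effective resistance in the network with conductances $(c_{lm}+c_{ml})/2$. The network is connected because $\mathcal E$ is positive definite. Effective resistance in a connected network satisfies the triangle inequality [9]. Moreover, (3.2) gives Foster's identity

$$
\sum_{l,m\ge0}c_{lm}\,d(l,m)=2n. \tag{3.3}
$$

Second, we cut the cycles. Let $B$ be a set of vertices containing $0$. For a vertex $l$ of $\gamma$, let $\beta_\gamma(l)$ be the first vertex of $B$ met when following $\gamma$ from $l$, with $l$ itself included. If $\gamma$ misses $B$, let $\beta_\gamma(l)$ be a vertex of $\gamma$ fixed in advance, the same for all $l$. Define

$$
q_B(v)=\sum_\gamma c_\gamma\sum_{l\in\gamma}|v_l-v_{\beta_\gamma(l)}|^2 .
$$

If $v$ vanishes on $B$, then $v_{\beta_\gamma(l)}$ does not depend on $l$. The increments of $u$ around a cycle sum to zero, so (3.2) becomes

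$$
\langle Lu,v\rangle=\sum_\gamma c_\gamma\sum_{(l,m)\in\gamma}(u_l-u_m)\overline{(v_l-v_{\beta_\gamma(l)})}.
$$

Hence

$$
|\langle Lu,v\rangle|^2\le2\,\mathcal E(u)\,q_B(v)\qquad\text{if } v|_B=0. \tag{3.4}
$$

Finally, put each nonzero vertex into $B$ independently with probability $p$. The trace of $q_B$ relative to $\mathcal E$ is

$$
\operatorname{tr}q_B=\sum_\gamma c_\gamma\sum_{l\in\gamma}d(l,\beta_\gamma(l)).
$$

Bound each resistance by the sum of $d$ over the arcs of the path from $l$ to $\beta_\gamma(l)$ along $\gamma$. A given arc of $\gamma$ can be the $\nu$-th arc of such a path for only one $l$. This requires $\nu$ specified distinct vertices to lie outside $B$, which has probability at most $(1-p)^\nu$. Thus the arc is used at most $1/p$ times on average. By (3.3),

$$
\mathbb E\big(|B\setminus\{0\}|+p^2\operatorname{tr}q_B\big)\le pn+p^2\cdot\frac{2n}{p}=3pn .
$$

Fix $B$ for which the quantity in parentheses is at most $3pn$. At most $p^2\operatorname{tr}q_B$ eigenvalues of $q_B$ relative to $\mathcal E$ exceed $p^{-2}$. Let $Z$ consist of the vectors that vanish on $B$ and lie in the span of the remaining eigenvectors. Its codimension is at most $3pn$, and $q_B\le p^{-2}\mathcal E$ on $Z$. Now (3.4) gives (3.1). □

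*Remark 3.1* Proposition 3.1 shows that the $k$-th largest singular value of $H^{-1/2}LH^{-1/2}$ is at most $3\sqrt2\,n/k$. The trace bound of [1], stated for Eulerian Laplacians, says that the squares of these singular values sum to $O(n^2)$. That gives only $O(n/\sqrt k)$. The stronger decay is what produces the exponent $1/4$ below.

### 3.2 Frequencies with a large resolvent

**Proposition 3.2** *For all $\omega,\eta>0$, the set*

$$
\Omega=\{\xi\in[-\pi,\pi]:\ \omega/2<|\xi|\le\omega,\ \ \|R_\xi\|_w\ge1/\eta\}
$$

*has measure $|\Omega|\lesssim n\eta\,(\omega+\eta/\omega)$.*

*Proof* If $\omega\ge2\pi$, the set is empty. If $\eta>\omega/(4\pi)$, the claim follows from $|\Omega|\le\omega$. So assume $\eta\le\omega/(4\pi)<1/2$.

Since $M$ is real, $\Omega$ is symmetric. Choose a maximal family $\xi_1,\dots,\xi_J$ of positive points of $\Omega$ with mutual distances at least $\eta$. Then $|\Omega|\le4\eta J$. Choose unit vectors $u^j$ with $\|(I-e^{i\xi_j}M)u^j\|_w\le\eta$.

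We first show that

$$
\sum_{j=1}^J|\langle u^j,v\rangle|^2\le18\pi\|v\|_w^2\qquad(v\in\mathbb C^n). \tag{3.5}
$$

Let $\rho=1-\eta$. For $|\xi-\xi_j|<\eta/2$ we have $\|(I-\rho e^{i\xi}M)u^j\|_w\le3\eta$, and hence

$$
|\langle u^j,v\rangle|\le3\eta\,\|(I-\rho e^{-i\xi}M^*)^{-1}v\|_w .
$$

Square this inequality and integrate over these disjoint intervals, which lie within one period. Parseval's identity gives

$$
\eta\sum_j|\langle u^j,v\rangle|^2\le9\eta^2\,\frac{2\pi}{1-\rho^2}\,\|v\|_w^2,
$$

and (3.5) follows.

Next put $b=\omega^2+\eta$ and $\mu_j=1-e^{-i\xi_j}$. Then

$$
\|Lu^j-\mu_ju^j\|_w\le\eta,\qquad|\mu_j|\ge\omega/\pi,\qquad\mathcal E(u^j)\le1-\cos\xi_j+\eta\le b. \tag{3.6}
$$

Take $Z$ from Proposition 3.1 with $p=36b/\omega$. Let $F$ be the span of the eigenvectors of $H$ with eigenvalues at most $4b$. Let $G$ be the orthogonal complement of $F\cap Z$ in $F$, so that $\dim G\le3pn$.

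Fix $j$ and write $u^j=u'+u''+u'''$ with $u'\in F\cap Z$, $u''\in G$ and $u'''\in F^\perp$. From $\mathcal E(u^j)\le b$ we get $\|u'''\|_w^2\le1/4$. Also $\mathcal E(u')\le4b\|u'\|_w^2$, so (3.1) and (3.6) give

$$
\frac\omega\pi\|u'\|_w^2\le|\langle Lu^j,u'\rangle|+\eta\|u'\|_w\le\Big(\frac{2\sqrt2\,b}{p}+\eta\Big)\|u'\|_w\le\frac{\omega}{2\pi}\|u'\|_w .
$$

Thus $\|u'\|_w^2\le1/4$, and therefore $\|u''\|_w^2\ge1/2$. Summing (3.5) over an orthonormal basis of $G$ gives

$$
J/2\le18\pi\dim G\lesssim n(\omega+\eta/\omega).
$$

This proves the proposition. □

## 4 A norm bound for matrix functions

For $0<\epsilon<1$, split $[-\pi,\pi]$ into the sets

$$
E_0=\{|\xi|\le\epsilon\},\qquad E_j=\{2^{j-1}\epsilon<|\xi|\le2^j\epsilon\}\cap[-\pi,\pi]\quad(j\ge1).
$$

We pass to a Hilbert norm by a change of density, a classical device (compare [7]). The density will depend on $\epsilon$.

**Lemma 4.1** *Let $P$ be a nonnegative $n\times n$ matrix with row sums at most $1$. Let $\|v\|_\infty\le1$ and $r=1-\epsilon$. For every index $o$ and every $j\ge0$, with $\omega=2^j\epsilon$,*

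$$
\epsilon^3\int_{E_j}\big|\big((I-re^{i\xi}P)^{-4}v\big)_o\big|\,d\xi\lesssim\min\Big\{2^{j/2},\ \sqrt{n2^{-j}}+\sqrt{n\omega}\Big\}. \tag{4.1}
$$

*Proof* Put $M=rP$ and $w^T=\epsilon\,e_o^T(I-M)^{-1}$, where $e_o$ is the $o$-th unit vector. Then $w\ge0$, $w_o>0$, $\sum_lw_l\le1$ and $w^TM\le w^T$. The indices with $w_l=0$ cannot be reached from $o$. Deleting them leaves the left side of (4.1) unchanged, so we may assume $w>0$.

Now (A1) holds. The Cauchy–Schwarz inequality gives

$$
\|Mu\|_w^2\le r\sum_{l,m}w_lM_{lm}|u_m|^2\le r\|u\|_w^2,
$$

so (A2) holds too. The Neumann series and Parseval's identity yield

$$
\|\epsilon R_\xi\|_w\le2,\qquad\int_{-\pi}^\pi\|R_\xi v\|_w^2\,d\xi\le\frac{2\pi}\epsilon,\qquad\epsilon|(R_\xi u)_o|\le\sum_lw_l|u_l|\le\|u\|_w .
$$

Hence the left side of (4.1) is at most

$$
\int_{E_j}\|\epsilon R_\xi\|_w^2\,\|R_\xi v\|_w\,d\xi\le\Big(\frac{2\pi}{\epsilon}\int_{E_j}\|\epsilon R_\xi\|_w^4\,d\xi\Big)^{1/2}. \tag{4.2}
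$$

Since $|E_j|\le2^{j+1}\epsilon$, this is $\lesssim2^{j/2}$. In particular, the case $j=0$ is settled.

For $j\ge1$, apply Proposition 3.2 with $\eta=\epsilon/\lambda$:

$$
\int_{E_j}\|\epsilon R_\xi\|_w^4\,d\xi=\int_0^24\lambda^3\,\big|\{\xi\in E_j:\|\epsilon R_\xi\|_w\ge\lambda\}\big|\,d\lambda
\lesssim n\int_0^2\Big(\lambda^2\epsilon\omega+\frac{\lambda\epsilon^2}{\omega}\Big)d\lambda .
$$

The last expression is $\lesssim n\epsilon(\omega+2^{-j})$. Substitution into (4.2) completes the proof. □

We combine this lemma with a reproducing formula, in the manner of the Besov calculus for power bounded operators [14].

**Proposition 4.1** *Let $V\in\mathbb R^{n\times n}$ satisfy $\|V\|_1\le1$. Let $f$ be holomorphic near the closed unit disc. Suppose that, for some $K,\tau,\alpha>0$,*

$$
|f'(z)|\le K\frac{\tau}{D^2}\exp\Big(-\frac{\tau(1-|z|)}{D^2}\Big),\qquad D=\alpha+|1-z|,\quad|z|<1. \tag{4.3}
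$$

*Then*

$$
\|f(V)\|_1\lesssim|f(0)|+K\,n^{1/4}\big(1+\min\{\tau,n\}\big)^{1/4}. \tag{4.4}
$$

*Proof* Split $V^T=W_+-W_-$ into its entrywise positive and negative parts, and put

$$
P=\begin{pmatrix}W_+&W_-\\W_-&W_+\end{pmatrix}.
$$

This nonnegative matrix has order $2n$ and row sums at most $1$. It maps $(u,-u)$ to $(V^Tu,-V^Tu)$. Hence $\|f(V)\|_1=\|f(V^T)\|_\infty\le\|f(P)\|_\infty$.

We have

$$
f(P)=f(0)I+\frac1\pi\int_0^1(1-r^2)^3\int_{-\pi}^\pi e^{-i\xi}f'(re^{-i\xi})\,(I-re^{i\xi}P)^{-4}\,d\xi\,dr. \tag{4.5}
$$

Indeed, if $f=\sum f_kz^k$, the inner integral equals $2\pi\sum_{k\ge1}k\binom{k+3}{3}f_kr^{2k-1}P^k$. Moreover,

$$
k\binom{k+3}3\int_0^12r^{2k-1}(1-r^2)^3\,dr=1,
$$

and termwise integration is justified by $\sum|f_k|<\infty$.

Put $\epsilon=1-r$ and $\omega=2^j\epsilon$. The set $E_j$ is empty unless $\omega<2\pi$. For $\xi\in E_j$, (2.2) gives $(\alpha+\omega)/(2\pi)\le D\le2(\alpha+\omega)$. Thus (4.3) implies

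$$
|f'(re^{-i\xi})|\lesssim\frac K\epsilon\,x_je^{-x_j},\qquad x_j=x_j(\omega)=\frac{\tau2^{-j}\omega}{4(\alpha+\omega)^2}.
$$

Apply (4.5) to a vector $v$ with $\|v\|_\infty\le1$, and estimate each coordinate by Lemma 4.1. For each $j$ we have $d\epsilon/\epsilon=d\omega/\omega$. We obtain $\|f(P)\|_\infty\lesssim|f(0)|+K(\Sigma_1+\Sigma_2)$, where

$$
\begin{aligned}
\Sigma_1&=\sum_{j\ge0}\min\{2^{j/2},\sqrt{n2^{-j}}\}\int_0^{2\pi}x_je^{-x_j}\,\frac{d\omega}\omega,\\
\Sigma_2&=\int_0^{2\pi}\sum_{j\ge0}x_je^{-x_j}\min\{2^{j/2},\sqrt{n\omega}\}\,\frac{d\omega}\omega .
\end{aligned}
$$

Consider $\Sigma_1$. Put $y=\tau2^{-j}\omega/(4\alpha^2)$ for $\omega\le\alpha$, and $y=\tau2^{-j}/(4\omega)$ for $\omega>\alpha$. In both ranges $y/4\le x_j\le y$ and $d\omega/\omega=|dy|/y$. Each integral in $\Sigma_1$ is therefore at most $2\int_0^\infty e^{-y/4}dy=8$. Splitting the sum at $2^j=\sqrt n$ gives $\Sigma_1\lesssim n^{1/4}$.

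Consider $\Sigma_2$. For fixed $\omega$, the $x_j$ form a geometric sequence with ratio $1/2$, so $\sum_j(x_j+\sqrt{x_j})e^{-x_j}\lesssim1$. Also $2^jx_j\le\tau/\omega$. Hence

$$
\Sigma_2\lesssim\int_0^{2\pi}\min\{\sqrt{\tau/\omega},\sqrt{n\omega}\}\,\frac{d\omega}\omega\lesssim\min\{(n\tau)^{1/4},n^{1/2}\}.
$$

This proves (4.4). □

## 5 Sharp growth bounds

### 5.1 Transients under the Cayley constraint

**Theorem 5.1** *Let $n\ge1$ and $0<\delta<1$.*

(i) *Every real $A$ satisfying (1.1) obeys*

$$
\|e^{tA}\|_1\lesssim\min\{n,1/\delta\}^{1/2}\,e^{-\delta\sigma t/4}\qquad(t\ge0).
$$

(ii) *The two-sided estimate (1.2) holds for all $T>0$. In particular,*

$$
\sup_{T>0}\Gamma(n,\delta,T)\asymp\min\{n,1/\delta\}^{1/2}.
$$

*Proof* (i) Let $t>0$, $\rho=1-\delta$ and $f(z)=\theta_t(\rho z)$. Then $e^{tA}=f(C(A)/\rho)$ and $\|C(A)/\rho\|_1\le1$.

For $|z|<1$ put $D=\delta+|1-z|$. Since $|1-\rho z|\ge\delta$ and $|1-\rho z|\ge|1-z|-\delta$, we have $D/3\le|1-\rho z|\le D$. Furthermore,

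$$
\frac{1-|\rho z|^2}{|1-\rho z|^2}\ge\max\Big\{\frac{1-|z|}{D^2},\frac\delta2\Big\}\ge\frac{1-|z|}{2D^2}+\frac\delta4 .
$$

As $|f'(z)|\le2t|1-\rho z|^{-2}|f(z)|$, condition (4.3) holds with $\alpha=\delta$, $\tau=t/2$ and $K=36e^{-\delta t/4}$. Also $f(0)=e^{-t}$. Proposition 4.1 gives

$$
\|e^{tA}\|_1\lesssim n^{1/4}\big(1+\min\{t,n\}\big)^{1/4}e^{-\delta t/4}. \tag{5.1}
$$

In addition, $\|e^{tA}\|_1\le\sum_k|a_k|\rho^k$. Together with Lemma 2.1(iii), these two bounds prove (i).

(ii) The same two bounds give the upper estimate in (1.2). For the lower estimate, note that $\Gamma\ge1$, and consider two cases.

*Case I: $T\ge1$.* Take $N=\lfloor\min\{n,1/\delta\}\rfloor$, $V=(1-1/N)S$ and $t=\min\{T,2^{-16}N\}$. Then $\|V\|_1\le1-\delta$. By (2.3), $\Gamma\gtrsim\min\{(TN)^{1/4},N^{1/2}\}$, as required.

*Case II: $T<1$.* Take $N=\lfloor\min\{n,T/\delta\}\rfloor$. The right side of (1.2) is $\lesssim1+N^{1/4}$, so we may assume $N\ge2^{16}$. Put

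$$
S_N=(1-1/N)S,\qquad V=(1-T)I+TS_N .
$$

Then $\|V\|_1\le1-T/N\le1-\delta$. Since $I-V=T(I-S_N)$,

$$
\theta_T(V)=e^T\exp\big(-2T(I-V)^{-1}\big)=e^{T-1}\theta_1(S_N).
$$

By (2.3), $\Gamma\gtrsim N^{1/4}$. □

### 5.2 Powers of A-stable functions

Let $\mathcal D_n$ be the set of real $n\times n$ matrices with

$$
A_{mm}+\sum_{l\ne m}|A_{lm}|\le0\qquad(m=1,\dots,n).
$$

These are exactly the real matrices with $\|e^{tA}\|_1\le1$ for all $t\ge0$.

**Theorem 5.2** *Let $\varphi$ be a nonconstant rational function with $|\varphi(z)|\le1$ for $\operatorname{Re}z\le0$.*

(i) *There is a constant $K_\varphi$, depending only on $\varphi$, such that*

$$
\|\varphi(hA)^k\|_1\le K_\varphi\,n^{1/4}\qquad(A\in\mathcal D_n,\ h>0,\ k=0,1,\dots).
$$

(ii) *The supremum of $\|e^{tA^{-1}}\|_1$ over $t\ge0$ and invertible $A\in\mathcal D_n$ is $\asymp n^{1/4}$.*

(iii) *If $|\varphi(\infty)|=1$, the supremum of $\|\varphi(hA)^k\|_1$ over $A,h,k$ as in* (i) *is $\gtrsim n^{1/4}$.*

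*Proof* (i) We may take $h=1$ and $k\ge1$. Put $F(s)=\varphi(-s)$ and $G(\zeta)=F\big(\frac{1+\zeta}{1-\zeta}\big)$. The rational function $G$ maps the open unit disc into itself, so $G'$ is bounded there. The Schwarz–Pick lemma gives

$$
1-|G(\zeta)|\ge\tfrac12(1-|G(0)|)(1-|\zeta|).
$$

Thus there are $\kappa_1,\kappa_2>0$, depending only on $\varphi$, such that

$$
|F'(s)|\le\frac{\kappa_1}{|s+1|^2},\qquad1-|F(s)|\ge\frac{\kappa_2\operatorname{Re}s}{|s+1|^2}\qquad(\operatorname{Re}s>0). \tag{5.2}
$$

Since $\operatorname{Re}s/|s+1|^2\le1$, it follows that

$$
|(F^k)'(s)|\le\frac{\kappa_1e^{\kappa_2}k}{|s+1|^2}\exp\Big(-\frac{\kappa_2k\operatorname{Re}s}{|s+1|^2}\Big).
$$

Choose $\alpha>0$ so small that $\tau=\kappa_2k\alpha\le1$ and $V=I+\alpha A$ has nonnegative diagonal. Then $\|V\|_1\le1$. The function $f(z)=F((1-z)/\alpha)^k$ is holomorphic near the closed unit disc, and $f(V)=\varphi(A)^k$.

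For $|z|<1$ and $D=\alpha+|1-z|$ we have

$$
D^2/2\le|\alpha+1-z|^2\le D^2,\qquad\operatorname{Re}(1-z)\ge1-|z|.
$$

Hence (4.3) holds with $K=2\kappa_1e^{\kappa_2}/\kappa_2$. Since $\tau\le1$ and $|f(0)|\le1$, Proposition 4.1 proves (i).

(ii) and (iii) Suppose $|\varphi(\infty)|=1$, and write $\varphi(z)=\varphi(\infty)(1+\gamma/z+O(z^{-2}))$. The bound $|\varphi|\le1$ at both ends of the imaginary axis forces $\gamma$ to be real. Then (5.2) gives $\gamma>0$. For invertible $A$ and $t>0$, it follows that

$$
\lim_{k\to\infty}\varphi(\infty)^{-k}\,\varphi\Big(\frac{\gamma k}{t}A\Big)^k=e^{tA^{-1}}. \tag{5.3}
$$

Taking $\varphi(z)=(z+1)/(z-1)$ and using (i) gives the upper bound in (ii).

For $n\ge2^{16}$, let $\rho=1-1/n$ and $A=\rho S-I\in\mathcal D_n$. Then $e^{2A^{-1}}=e^{-1}\theta_1(\rho S)$, whose norm is $\gtrsim n^{1/4}$ by (2.3). This gives the lower bound in (ii), and (5.3) gives (iii). For smaller $n$, take $t=0$ and $k=0$. □

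*Remark 5.1* Part (iii) covers the Crank–Nicolson scheme and all Gauss methods. By diagonal similarity and transposition, both theorems have identical versions for weighted 1-norms and weighted maximum norms. In the maximum norm, Theorem 5.2(i) applies to the generator of every continuous-time Markov chain on $n$ states.

## 6 Examples

We take $\sigma=1$. The first example identifies the margins that exclude all overshoot.

**Example 6.1** Let $\rho=1-\delta$. By (2.1), $A=-I-2\sum_{k\ge1}V^k$, so

$$
\|e^{tA}\|_1\le\exp\Big(t\,\frac{3\rho-1}{1-\rho}\Big).
$$

Thus $\Gamma=1$ whenever $\delta\ge2/3$. For $V=\rho S$, the right derivative of $\|e^{tA}\|_1$ at $t=0$ is $-1+2(\rho+\dots+\rho^{n-1})$. If $\delta<2/3$, this is positive for large $n$. Hence the constraint excludes overshoot in all dimensions exactly when $\delta\ge2/3$. The threshold $\rho=1/3$ is Bohr's classical radius for power series.

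The second example shows that Theorem 5.1 depends on the choice of norm. It uses a shift model of the kind studied in [13], with separated decay rates (compare [10]).

**Example 6.2** Let $n=4m$ and $r_j=2^{-2^{-j}}$ for $0\le j\le m$, so that $r_j^2=r_{j-1}$ for $j\ge1$. For $1\le j\le m$ put

$$
\lambda_j=r_je^{i\arccos r_j},\qquad\mu_j=r_j\lambda_j .
$$

Since $r_j\ge1/2$, direct calculation gives

$$
\frac{1-|\lambda_j|^2}{|1-\lambda_j|^2}=1,\qquad\frac{1-|\mu_j|^2}{|1-\mu_j|^2}=1+\frac{2r_j^3}{1+r_j+r_j^2-r_j^3}\ge\frac98 .
$$

By (2.2), the numbers $\Delta_j=\theta_1(\lambda_j)-\theta_1(\mu_j)$ satisfy $|\Delta_j|\ge e^{-1}-e^{-9/8}>1/25$.

Let $X$ be the real span of the real and imaginary parts of the sequences $(\lambda_j^k)_{k\ge0}$ and $(\mu_j^k)_{k\ge0}$, with the supremum norm. It has dimension $n$. The left shift $U$ is a contraction on $X$ with spectral radius less than $1$. Define $g\in X$ by

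$$
g_k=\operatorname{Re}\sum_{j=1}^m\frac{\bar\Delta_j}{|\Delta_j|}\,(\lambda_j^k-\mu_j^k).
$$

Then $|g_k|\le\sum_j(r_j^k-r_{j-1}^k)\le1$, whereas $(\theta_1(U)g)_0=\sum_j|\Delta_j|>n/100$. Take $V=(1-\delta)U$ with $\delta>0$ small enough. By continuity, the matrix $A$ in (2.1) satisfies

$$
\|C(A)\|_X\le1-\delta,\qquad\|e^{A}\|_X>n/100 .
$$

Thus no estimate valid for all norms and margins can improve on the order $n$.

## 7 Conclusions

For real Jacobians, the Cayley 1-norm constraint limits the amplification of the linearized system to order $\min\{n,1/\delta\}^{1/2}$, and this order is attained. Formula (1.2) gives the corresponding order on every finite horizon. In the reverse direction, if a real matrix generates a contraction semigroup in the 1-norm, the powers of its Cayley transform are bounded by the sharp order $n^{1/4}$.

The absolute constants in our proofs are large, and we have not optimized them. The reduction to a nonnegative matrix uses real entries, so the case of complex matrices is not settled here.

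## References

1. Cohen, M.B., Kelner, J., Peebles, J., Peng, R., Sidford, A., Vladu, A.: Faster algorithms for computing the stationary distribution, simulating random walks, and more. arXiv:1608.03270 (2016)
2. Brenner, P., Thomée, V.: On rational approximations of semigroups. *SIAM J. Numer. Anal.* **16**, 683–694 (1979)
3. Dmitriev, N., Dynkin, E.: On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* **10**, 167–184 (1946)
4. van Dorsselaer, J.L.M., Kraaijevanger, J.F.B.M., Spijker, M.N.: Linear stability analysis in the numerical solution of initial value problems. *Acta Numer.* **2**, 199–237 (1993)
5. Eisner, T., Zwart, H.: The growth of a $C_0$-semigroup characterised by its cogenerator. *J. Evol. Equ.* **8**, 749–764 (2008)
6. Gomilko, A.M., Zwart, H., Tomilov, Yu.: Inverse operator of the generator of a $C_0$-semigroup. *Sb. Math.* **198**, 1095–1110 (2007)
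7. Johnson, W.B., Jones, L.: Every $L_p$ operator is an $L_2$ operator. *Proc. Am. Math. Soc.* **72**, 309–312 (1978)
8. Kelley, C.T., Qi, L., Tong, X., Yin, H.: Finding a stable solution of a system of nonlinear equations arising from dynamic systems. *J. Ind. Manag. Optim.* **7**, 497–521 (2011)
9. Klein, D.J., Randić, M.: Resistance distance. *J. Math. Chem.* **12**, 81–95 (1993)
10. Li, X., Zhou, B.: Sharp similarity bounds for transient peaks of matrix powers and exponentials. arXiv:2612.44172
11. Lubich, C., Nevanlinna, O.: On resolvent conditions and stability estimates. *BIT* **31**, 293–313 (1991)
12. Newman, D.J., Shapiro, H.S.: The Taylor coefficients of inner functions. *Michigan Math. J.* **9**, 249–255 (1962)
13. Nikolski, N.: Condition numbers of large matrices, and analytic capacities. *St. Petersburg Math. J.* **17**, 641–682 (2006)
14. Peller, V.V.: Estimates of functions of power bounded operators on Hilbert spaces. *J. Operator Theory* **7**, 341–372 (1982)
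15. Spijker, M.N., Straetemans, F.A.J.: Error growth analysis via stability regions for discretizations of initial value problems. *BIT* **37**, 442–464 (1997)
16. Stein, E.M.: *Harmonic Analysis*. Princeton University Press, Princeton (1993)
17. Tong, X., Qi, L., Wu, S.-Y., Wu, F.F.: A smoothing SQP method for nonlinear programs with stability constraints arising from power systems. *Comput. Optim. Appl.* **51**, 175–197 (2012)
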